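# Confidence regions in the Cox model with measurement errors: a proof without deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernova and Kukush (2018) constructed a confidence ellipsoid for the regression parameter and confidence intervals for integrals of the baseline hazard rate in the Cox model with errors in covariates. We give a short proof of their main result, based on averages over the risk set. It needs no deconvolution series, no Kaplan–Meier estimator and no empirical integral equation. Their additional restrictions on the error distribution and their nondegeneracy conditions become unnecessary. We also correct a constant in the asymptotic variance.

## 1 Introduction

In the model of Cox (1972) [5], the hazard of a lifetime is the product of a baseline rate $\lambda(\cdot)$ and a factor $\exp(\beta^\top X)$. If the covariate $X$ is recorded with an error, the usual estimators are biased and have to be corrected.

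Nakamura (1992) [11] corrected the partial likelihood score. Kong and Gu (1999) [7] proved that the resulting estimator is asymptotically normal and estimated its variance. Augustin (2004) [1] gave a corrected log-likelihood, which Kukush et al. (2011) [8] maximized jointly over $\beta$ and a Lipschitz function $\lambda$. Chimisov and Kukush (2014) [4] studied the limit law of this simultaneous estimator, and Kukush and Chernova (2017) [9] allowed an unbounded parameter set.

The main result of Chernova and Kukush (2018) [2] is that the asymptotic variances of this estimator are positive and admit strongly consistent estimators. This yields confidence sets for $\beta$ and for integral functionals of $\lambda$. Their proof solves three deconvolution equations by series, estimates the law of the censor, and solves an empirical Fredholm equation. Tests based on the same simultaneous estimator appear in [3].

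Our aim is a proof without these steps. The functions that are deconvolved in [2] enter the variances only through their products with the survival function of the censor. These products are means over the risk set, so they can be estimated directly. The Fredholm equation is solved by completing a square, and positivity follows from Jensen's inequality. We do not need the series condition of [2], its conditions (x)–(xii), or continuity of the censor's distribution on the whole interval.

Our statement departs from [2] in two further respects.

* We keep the estimator of $(\lambda,\beta)$ but replace the auxiliary estimators. The law of large numbers applied to the series in [2] can fail under the assumptions made there (Proposition 2). Our proof also covers the original variance estimators whenever their ingredients are uniformly consistent (Remark 3).
* The variances stated in [2, 9] contain a superfluous factor 4. We therefore prove asymptotic normality, which [2] quotes. The only result about the model that we import is strong consistency.

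The tools have known sources. Corrected risk-set averages are used in [11, 7] for a different estimator, and variance estimation from score residuals follows Lin and Wei (1989) [10]. Completing the square is the standard efficient-score computation in the Cox model. Our treatment of the constraint on $\lambda$ is due to Nickl (2007) [12]; see also Söhl (2015) [13, Lemma 1].

Section 2 fixes the setting. Section 3 proves positivity and consistency, and replaces the arguments for them in [2]. Section 4 derives the limit law and the confidence sets. Section 5 revisits the series of [2] and is not used elsewhere. Section 6 is a summary.

We write $\mathsf P_n$ for the average over the sample, and $x^{\otimes j}$ for $1,\ x,\ xx^\top$ when $j=0,1,2$. Functions carry the supremum norm. "Eventually" means almost surely for all large $n$. A fraction with zero denominator and the inverse of a singular matrix are set to zero.

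## 2 The model and estimator

Given a covariate $X\in\mathbb R^m$, the lifetime $T$ has survival function
$$G_T(t|X)=\exp\bigl(-\Lambda(t)e^{\beta_0^\top X}\bigr),\qquad \Lambda(t)=\int_0^t\lambda_0(u)\,du .$$
The censor $C$ takes values in $[0,\tau]$, and $G_C(t)=\mathsf P(C\ge t)$. The error $U$ has a known moment generating function $M_U$. The pair $(T,X)$, the censor and the error are independent. The data are $n$ independent copies of
$$Y=\min\{T,C\},\qquad \Delta=I_{\{T\le C\}},\qquad W=X+U .$$

The following conditions, numbered as in [2], are assumed throughout.

* (i) $\Theta_\lambda$ consists of all nonnegative functions on $[0,\tau]$ with Lipschitz constant at most $L$.
* (ii) $\Theta_\beta\subset\mathbb R^m$ is compact.
* (iii) $\mathsf EU=0$ and $\mathsf Ee^{2D\|U\|}<\infty$, where $D=\max_{\Theta_\beta}\|\beta\|+\epsilon$ and $\epsilon>0$.
* (iv) $\mathsf Ee^{2D\|X\|}<\infty$.
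* (v) $G_C(t)>0$ for $t<\tau$.
* (vi) $\mathsf{Cov}\,X$ is positive definite.
* (vii) $\theta_0=(\lambda_0,\beta_0)\in\Theta:=\Theta_\lambda\times\Theta_\beta$ and $\min\lambda_0>0$.
* (viii) $\Theta_\beta$ contains a closed ball $\mathcal B$ of positive radius centered at $\beta_0$.
* (ix) The Lipschitz constant of $\lambda_0$ is less than $L$.

Put $r_0(\beta)=e^{\beta^\top W}/M_U(\beta)$. The corrected log-likelihood of $\theta=(\lambda,\beta)$ is
$$Q_n(\theta)=\mathsf P_n\Bigl[\Delta\bigl(\log\lambda(Y)+\beta^\top W\bigr)-r_0(\beta)\int_0^Y\lambda\,dt\Bigr].$$

**Definition 1** ([9])**.** Let $\hat\theta^{(1)}=(\hat\lambda^{(1)},\hat\beta^{(1)})$ maximize $Q_n$ over $\Theta$ up to an error $\varepsilon_n\downarrow0$. If $\min\hat\lambda^{(1)}>0$, let $\hat\theta=(\hat\lambda,\hat\beta)$ maximize $Q_n$ over
$$\{\theta\in\Theta:\ \min\lambda\ge\tfrac12\min\hat\lambda^{(1)}\}.$$
Otherwise let $\hat\theta=\hat\theta^{(1)}$. Both estimators are chosen measurably.

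**Theorem 1** ([9, Theorem 3 and Section 3])**.** *Under (i)–(vii), $\hat\theta^{(1)}\to\theta_0$ and $\hat\theta\to\theta_0$ a.s. in $C[0,\tau]\times\mathbb R^m$.*

Let $r_j(\beta)$ be the $j$th derivative of $r_0$ in $\beta$, and let $H=e^{(D-\epsilon/2)\|W\|}$. By (iii) and (iv), for some $\kappa>0$,
$$\|r_j(\beta)\|+1/r_0(\beta)\le \mathrm{const}\cdot H\quad(\beta\in\mathcal B,\ j\le3),\qquad \mathsf EH^{2+\kappa}<\infty. \tag{1}$$
Moreover,
$$\mathsf E[r_j(\beta)\mid X,T,C]=X^{\otimes j}e^{\beta^\top X},\qquad j=0,1,2. \tag{2}$$
Indeed, the case $j=0$ follows from independence, and (1) allows us to differentiate it.

As in [2], let $b(t),a(t),p(t)$ denote $\mathsf E[X^{\otimes j}e^{\beta_0^\top X}G_T(t|X)]$ for $j=0,1,2$. These functions are Lipschitz by (iv), and $b\ge b(\tau)>0$. Hence $\mu=a/b$ is Lipschitz too. Put
$$(s_0,s_1,s_2)=G_C\cdot(b,a,p),\qquad M=\int_0^\tau(s_2-s_0\mu\mu^\top)\lambda_0\,dt .$$
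Since $\mathsf P(Y\ge t\mid X)=G_C(t)G_T(t|X)$, formula (2) gives the identity that replaces deconvolution:
$$s_j(t)=\mathsf E\bigl[I_{\{Y\ge t\}}\,r_j(\beta_0)\bigr]. \tag{3}$$

## 3 Estimation of the asymptotic variance

We treat both parameters at once by considering
$$\psi(\theta)=\int_0^\tau f\lambda\,dt+c^\top\beta .$$

**Definition 2.** A pair $(f,c)\ne(0,0)$ is *admissible* if either $f=0$, or there is $\tau_0\in(0,\tau)$ such that $f$ is Lipschitz, $f$ vanishes on $[\tau_0,\tau]$, and $C$ has a bounded density on $[0,\tau_0]$.

The cases $f=0$ and $c=0$ are those of Sections 3 and 4 of [2], respectively.

Define a finite measure $\nu$ on $[0,\tau]\times\mathbb R^m$ by
$$\int g\,d\nu=\mathsf E[\Delta\, g(Y,X)]=\mathsf E\int_0^Yg(t,X)e^{\beta_0^\top X}\lambda_0(t)\,dt. \tag{4}$$
The second equality holds because the conditional density of $T$ is $\lambda_0(t)e^{\beta_0^\top X}G_T(t|X)$. For bounded measurable functions $h,k$ and vectors $v,w$, completing the square gives
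$$\begin{aligned}\langle(h,v),(k,w)\rangle&:=\int\bigl(h(t)+v^\top x\bigr)\bigl(k(t)+w^\top x\bigr)\,d\nu\\&=\int_0^\tau(h+v^\top\mu)(k+w^\top\mu)\,s_0\lambda_0\,dt+v^\top Mw .\end{aligned}\tag{5}$$

**Lemma 1.** *The matrix $M$ is positive definite. For admissible $(f,c)$, define $\varphi=(h,v)$ by*
$$v=M^{-1}\Bigl(c-\int_0^\tau f\mu\lambda_0\,dt\Bigr),\qquad h=\frac f{s_0}-v^\top\mu. \tag{6}$$
*Then $h$ is Lipschitz, $\langle\varphi,\varphi\rangle>0$, and $\langle\varphi,(k,w)\rangle=\psi(\lambda_0k,w)$ for all $(k,w)$.*

*Proof.* By (5), $w^\top Mw=\int(w^\top(x-\mu(t)))^2d\nu$. If this vanishes, then $w^\top X$ is a.s. constant, so $w=0$ by (vi). If $f\ne0$, then $s_0$ is positive and Lipschitz on $[0,\tau_0]$. Thus $h$ is Lipschitz in either case. The last assertion follows by inserting (6) in (5). Since $\psi\ne0$, it implies $\langle\varphi,\varphi\rangle>0$. ∎

For $\theta=(\lambda,\beta)$, introduce the score
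$$\xi(\theta;h,v)=\Delta\bigl(h(Y)+v^\top W\bigr)-\int_0^Y\bigl(h\,r_0(\beta)+v^\top r_1(\beta)\bigr)\lambda\,dt .$$
Its sample average is the derivative of $Q_n$ at $\theta$ in the direction $(\lambda h,v)$. With $(h,v)$ from (6), put
$$\xi=\xi(\theta_0;h,v),\qquad\sigma^2=\mathsf E\xi^2 .$$
The latter is finite by (1). Guided by (3), we set
$$\hat s_j(t)=\mathsf P_n\bigl[I_{\{Y\ge t\}}r_j(\hat\beta)\bigr],\qquad\hat\mu=\hat s_1/\hat s_0 .$$
Define $\hat M,\hat v,\hat h$ by the formulas for $M,v,h$, with $\hat s_j,\hat\mu,\hat\lambda$ in place of $s_j,\mu,\lambda_0$. Finally, put
$$\hat\xi=\xi(\hat\theta;\hat h,\hat v),\qquad\hat\sigma^2=\mathsf P_n\hat\xi^{\,2}.$$

The only delicate point is that the risk set becomes small near $\tau$. The next lemma deals with it.

**Lemma 2.** *Let $d_i=\sup_{t\le Y_i}\|\hat\mu(t)-\mu(t)\|$. Almost surely, for $j=0,1,2$ and every $\ell\ge1$,*
$$\sup_t\|\hat s_j-s_j\|\to0,\qquad\sup_t\hat s_0\|\hat\mu\|^\ell=O(1),\qquad\mathsf P_nd^{\,\ell}\to0 .$$

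*Proof.* By (1), replacing $\hat\beta$ with $\beta_0$ changes $\hat s_j$ eventually by at most $\mathrm{const}\cdot\|\hat\beta-\beta_0\|\,\mathsf P_nH\to0$. The first assertion now follows from (3) and the Glivenko–Cantelli argument for monotone functions, applied to the positive and negative parts of each entry of $r_j(\beta_0)$. In particular, $\hat\mu\to\mu$ uniformly on $[0,u]$ whenever $G_C(u)>0$.

Let $t\le\max_iY_i$. Then $\hat\mu(t)$ is a weighted mean of the vectors $W_i-\nabla\log M_U(\hat\beta)$. Jensen's inequality gives the second assertion:
$$\hat s_0(t)\|\hat\mu(t)\|^\ell\le\mathsf P_n\bigl[r_0(\hat\beta)(\|W\|+\mathrm{const})^\ell\bigr]\le \mathrm{const}\cdot\mathsf P_nH=O(1).$$

Put $\pi(t)=\mathsf P_nI_{\{Y\ge t\}}$. By the Cauchy–Schwarz inequality and (1),
$$\pi^2\le\hat s_0\,\mathsf P_n[1/r_0(\hat\beta)]=O(1)\,\hat s_0 .$$
The second assertion with exponent $4\ell$ therefore gives $\|\hat\mu\|^\ell\le O(1)\pi^{-1/2}$. The function $\pi$ is nonincreasing and is at least $i/n$ at the $i$th largest observation. Hence, for every $\ell$,
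$$\mathsf P_nd^{\,\ell}\le O(1)\,\frac1n\sum_{i=1}^n(n/i)^{1/2}=O(1).$$
Splitting the sample at a point $u$ with $G_C(u)>0$, we obtain
$$\limsup_n\mathsf P_nd^{\,\ell}\le\limsup_n\bigl(\mathsf P_nd^{\,2\ell}\bigr)^{1/2}\,\mathsf P(Y>u)^{1/2}.$$
Take $u=\tau$ if $G_C(\tau)>0$, and let $u\uparrow\tau$ otherwise. ∎

**Theorem 2.** *Assume (i)–(ix), and let $(f,c)$ be admissible. Then $\mathsf E\xi=0$, $\sigma^2>0$, and $\hat\sigma^2\to\sigma^2$ a.s.*

*Proof.* Let $g(t)=h(t)+v^\top X$ and $\Gamma(y)=\int_0^yg\,e^{\beta_0^\top X}\lambda_0\,dt$. By (2),
$$\mathsf E[\xi\mid X,T,C]=\Delta g(Y)-\Gamma(Y),$$
and this has mean zero by (4). Applied to $g\Gamma$, formula (4) gives $2\,\mathsf E[\Delta g(Y)\Gamma(Y)]=\mathsf E\,\Gamma(Y)^2$. By Jensen's inequality,
$$\sigma^2\ge\mathsf E\bigl(\Delta g(Y)-\Gamma(Y)\bigr)^2=\mathsf E[\Delta g(Y)^2]=\langle\varphi,\varphi\rangle>0. \tag{7}$$

By Lemma 2, the integrand of $\hat M$ is a.s. uniformly bounded and converges for each $t<\tau$. Hence $\hat M\to M$. Since $f$ vanishes near $\tau$, it follows that $\hat v\to v$ and that $f/\hat s_0\to f/s_0$ uniformly. Thus $|\hat h-h|\le o(1)+O(1)d_i$ on $[0,Y_i]$, and (1) gives, uniformly in $i$,
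$$|\hat\xi_i-\xi_i|\le H_i\bigl(o(1)+O(1)d_i\bigr).$$
Hölder's inequality, (1) and Lemma 2 show that $\mathsf P_n[H^2d^2]\to0$. Therefore $\mathsf P_n(\hat\xi-\xi)^2\to0$ a.s. Since $\mathsf P_n\xi^2\to\sigma^2$ a.s., the triangle inequality finishes the proof. ∎

**Remark 1.** For $c=0$, the quantity $\sigma_\varphi^2$ in [2, Theorem 5] equals $4\sigma^2$. Indeed, put $A=\int_0^\tau s_2\lambda_0\,dt$. Then (6) is equivalent to
$$bh+a^\top v=f/G_C,\qquad Av+\int_0^\tau s_1h\lambda_0\,dt=0 .$$
Eliminating $v$ gives the Fredholm equation of [2, Corollary 1], with $\varphi_\lambda=\lambda_0h$ and $\varphi_\beta=v$.

## 4 Confidence regions for the regression parameter and the baseline hazard rate

We use the central limit theorem of Jain and Marcus [6] in the following form. Let $K$ be a compact metric space whose covering numbers satisfy $\int_0^1\sqrt{\log N(K,u)}\,du<\infty$. Let $Z$ be a random function on $K$ whose values and Lipschitz constant are square integrable. Then $\sqrt n(\mathsf P_nZ-\mathsf EZ)$ converges in law in $C(K)$. In particular, it is asymptotically equicontinuous in probability.

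**Lemma 3.** *For admissible $(f,c)$,*
$$\psi(\hat\theta)-\psi(\theta_0)=\mathsf P_n\xi+o_P(n^{-1/2}).$$

*Proof.* To $\theta\in\Theta$ attach $\delta=(k,w)=(\lambda/\lambda_0-1,\ \beta-\beta_0)$, and let $\hat\delta$ correspond to $\hat\theta$. By Lemma 1, the left-hand side equals $\langle\varphi,\hat\delta\rangle$. By Theorem 1, we may restrict $\theta$ to the compact set where $|k|\le\frac12$, $\|w\|\le\epsilon$ and $\beta\in\mathcal B$.

For any pair $\chi=(h',v')$, let $S_n(\theta,\chi)$ be the derivative of $Q_n$ at $\theta$ in the direction $(\lambda_0h',v')$. By (2) and (4), its mean is
$$S(\theta,\chi)=\int\Bigl(\frac{h'}{1+k}+v'^\top x\Bigr)\bigl(1-(1+k)e^{w^\top x}\bigr)\,d\nu .$$
By Taylor's formula, the integrand differs from $-(h'+v'^\top x)(k+w^\top x)$ by at most
$$\mathrm{const}\cdot\|\chi\|\,\bigl(k(t)^2+\|w\|^2\bigr)(1+\|x\|)^3e^{\epsilon\|x\|}.$$
By (iv), the $\nu$-integral of this bound is at most $\mathrm{const}\cdot\|\chi\|\bigl(\int_0^\tau k^2G_C\,dt+\|w\|^2\bigr)$. Since $M>0$, $\mu$ is bounded and $\min(b\lambda_0)>0$, formula (5) yields
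$$|S(\theta,\chi)+\langle\chi,\delta\rangle|\le\mathrm{const}\cdot\|\chi\|\,\langle\delta,\delta\rangle. \tag{8}$$

Now let $\chi$ range over the pairs whose norm and Lipschitz constant are at most $R$, where $R$ is large enough to include $\varphi$ and every $\delta$. The pairs $(\theta,\chi)$ form a compact set $K$ with $\log N(K,u)=O(1/u)$, as one sees by approximating Lipschitz functions on a grid. By (1), each summand of $S_n$ and its Lipschitz constant on $K$ are bounded by $\mathrm{const}\cdot H$. So $\sqrt n(S_n-S)$ is asymptotically equicontinuous. Comparing $(\hat\theta,\hat\delta)$ with $(\theta_0,0)$, and $(\hat\theta,\varphi)$ with $(\theta_0,\varphi)$, we obtain from (8)
$$S_n(\hat\theta,\hat\delta)\le-\tfrac12\langle\hat\delta,\hat\delta\rangle+o_P(n^{-1/2}), \tag{9}$$
$$S_n(\hat\theta,\varphi)=\mathsf P_n\xi-\langle\varphi,\hat\delta\rangle+O\bigl(\langle\hat\delta,\hat\delta\rangle\bigr)+o_P(n^{-1/2}). \tag{10}$$

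Fix a small $\eta>0$. By (vii)–(ix) and Theorem 1, the segments from $\hat\theta$ to the two points $\theta_0\pm\eta(\lambda_0h,v)$ eventually lie in the set over which $\hat\theta$ maximizes $Q_n$. Hence $S_n(\hat\theta,\pm\eta\varphi-\hat\delta)\le0$, that is,
$$\eta\,|S_n(\hat\theta,\varphi)|\le S_n(\hat\theta,\hat\delta).$$
Together with (9), this shows that both $S_n(\hat\theta,\varphi)$ and $\langle\hat\delta,\hat\delta\rangle$ are $o_P(n^{-1/2})$. Now (10) gives the assertion. ∎

For the regression parameter, introduce the vector
$$\zeta=\Delta\bigl(W-\mu(Y)\bigr)-\int_0^Y\bigl(r_1(\beta_0)-\mu\,r_0(\beta_0)\bigr)\lambda_0\,dt,$$
which is the same as in [2]. Let $\hat\zeta$ be this expression with $\hat\mu,\hat\theta$ in place of $\mu,\theta_0$, and put
$$V=M^{-1}\mathsf E[\zeta\zeta^\top]M^{-1},\qquad\hat V=\hat M^{-1}\mathsf P_n[\hat\zeta\hat\zeta^\top]\hat M^{-1}.$$
Below, $z_{\alpha/2}$ and $(\chi^2_m)_\alpha$ are upper quantiles of the standard normal and $\chi_m^2$ laws.

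**Theorem 3.** *Assume (i)–(ix), and let $0<\alpha<1$.*

*(a) For admissible $(f,c)$, the interval with endpoints*
$$\psi(\hat\theta)\pm z_{\alpha/2}\,\hat\sigma/\sqrt n$$
*covers $\psi(\theta_0)$ with probability tending to $1-\alpha$. For $c=0$, it is a confidence interval for $\int_0^{\tau_0}f\lambda_0\,dt$.*

*(b) The matrix $V$ is positive definite, $\hat V\to V$ a.s., and the ellipsoid*
$$\bigl\{\beta:\ n(\beta-\hat\beta)^\top\hat V^{-1}(\beta-\hat\beta)\le(\chi^2_m)_\alpha\bigr\}$$
*covers $\beta_0$ with probability tending to $1-\alpha$.*

*Proof.* Lemma 3 gives $\sqrt n(\psi(\hat\theta)-\psi(\theta_0))\xrightarrow{d}N(0,\sigma^2)$. Statement (a) follows from Theorem 2 and Slutsky's lemma.

If $f=0$, then $\xi=c^\top M^{-1}\zeta$ and $\hat\xi=c^\top\hat M^{-1}\hat\zeta$. Theorem 2 thus gives $c^\top\hat Vc\to c^\top Vc>0$ a.s. for each $c\ne0$, and $\hat V\to V$ by polarization. By the Cramér–Wold device, $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N_m(0,V)$. Slutsky's lemma now gives (b). ∎

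**Remark 2.** The limiting variances stated in [2, 9] are $4V$ and $4\sigma^2$. The factor does not affect positivity or consistency, but it doubles the width of the confidence sets. As a check, take $U=0$. Then the first inequality in (7) is an equality, and $V=M^{-1}$ is the usual inverse information of the Cox model.

## 5 Auxiliary estimators based on series

Although we have not used them, the deconvolution results [2, Theorems 2 and 3] also have a brief proof. The series are those of [2], where the idea is credited to Stefanski [14]. Write $\mathsf E_X$ for the expectation given $X$. Let $U_z$ be independent of $X$ and have the tilted law $e^{z^\top u}\,\mathsf P(U\in du)/M_U(z)$.

**Proposition 1.** *Fix $\beta$, put $z_k=(k+1)\beta$, and suppose that all $M_U(z_k)$ are finite and*
$$\sum_{k\ge0}\frac{y^k}{k!}\,\mathsf E\|U_{z_k}\|^2<\infty\quad\text{for all }y>0. \tag{11}$$
*Then there are functions $F_j$, $j=0,1,2$, such that*
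$$\mathsf E_XF_j(W,t)=X^{\otimes j}\exp\bigl(\beta^\top X-\Lambda(t)e^{\beta^\top X}\bigr),\qquad t\in[0,\tau]. \tag{12}$$
*Condition (11) holds if $U$ is bounded, is normal, or has independent shifted Poisson components.*

*Proof.* Let $m_z$ and $V_z$ be the mean and covariance matrix of $U_z$. The formulas
$$r_1(z)=(W-m_z)\,r_0(z),\qquad r_2(z)=\bigl((W-m_z)^{\otimes2}-V_z\bigr)r_0(z)$$
extend the definition of $r_j$ to $z=z_k$. Since $\mathsf E_X[g(W)r_0(z)]=e^{z^\top X}\mathsf E_Xg(X+U_z)$, we have
$$\mathsf E_Xr_j(z)=X^{\otimes j}e^{z^\top X},\qquad\mathsf E_X\|r_j(z)\|\le e^{z^\top X}\bigl(1+\|X\|^2+2\mathsf E\|U_z\|^2\bigr).$$
By (11), the series $F_j=\sum_k(-\Lambda(t))^kr_j(z_k)/k!$ may be integrated termwise, which gives (12).

In the three listed cases, tilting respectively preserves the bound, shifts the mean linearly in $z$, or multiplies the Poisson intensities by the exponentials of the coordinates of $z$. Hence $\mathsf E\|U_{z_k}\|^2$ grows at most geometrically in $k$. ∎

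Equation (12) involves only conditional expectations. The law of large numbers for $F_0(W_i,t)$, used in [2], requires unconditional integrability. This can fail for every solution.

**Proposition 2.** *Let $m=1$, $X\sim N(0,\sigma_X^2)$ and $U\sim N(0,\sigma_U^2)$, with $\sigma_X,\sigma_U>0$. Let $\beta\ne0$ and $0<t\le\tau$. Then every solution $F_0$ of (12) has $\mathsf E|F_0(W,t)|=\infty$. Consequently, $\mathsf P_nF_0(W,t)$ a.s. has no finite limit.*

*Proof.* Suppose that the expectation is finite, and put
$$\Phi(z)=\frac1{\sqrt{2\pi}\,\sigma_U}\int F_0(w,t)\,e^{-(w-z)^2/(2\sigma_U^2)}\,dw,\qquad z\in\mathbb C .$$
The modulus of the exponential is at most
$$\exp\Bigl(-\frac{w^2}{2(\sigma_X^2+\sigma_U^2)}+\mathrm{const}\cdot|z|^2\Bigr).$$
So $\Phi$ is entire and $\log|\Phi(z)|\le\mathrm{const}\cdot(1+|z|^2)$. By (12) and the identity theorem, $\Phi(z)=\exp(\beta z-\Lambda(t)e^{\beta z})$. At $\beta z=y+i\pi$ this gives $\log|\Phi(z)|=y+\Lambda(t)e^y$, a contradiction as $y\to\infty$. The last assertion is the converse part of the strong law of large numbers. ∎

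**Remark 3.** Suppose that the series estimators $\hat b,\hat a,\hat p$ of [2] and the Kaplan–Meier estimator $\hat G_C$ do converge uniformly a.s. to $b,a,p,G_C$. Put
$$(\hat s_0,\hat s_1,\hat s_2)=\hat G_C\cdot(\hat b,\hat a,\hat p),\qquad\hat\mu=\hat a/\hat b .$$
The conclusions of Lemma 2 are then immediate, so the proof of Theorem 2 applies unchanged. The algebra of Remark 1 identifies $\hat\lambda\hat h$ with the solution of the empirical Fredholm equation, and $\mathsf P_n\hat\xi\to0$ a.s. Thus the variance estimators of [2] converge a.s. to $4\sigma^2$ and $4V$. We make no claim about those estimators without this supposition.

## 6 Conclusion

Under (i)–(ix), the simultaneous estimator yields a confidence ellipsoid for $\beta_0$ and confidence intervals for the integral functionals of $\lambda_0$ considered in [2], all with asymptotic level $1-\alpha$. The variance estimators are explicit and involve no infinite series. The measurement error needs only the single exponential moment in (iii). In particular, Laplace errors of sufficiently small scale are allowed, although for them the series of Section 5 are undefined when $\beta\neq0$.
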